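\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\KL}{KL}

\title{Vertexwise Robust Convergence Rates\\
for Iterative Bregman Projections on Graphs}
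\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust rates for iterative Bregman projections, of the form $O(1/(\gamma k))$
for a regularization $\gamma$, control the dual objective. They bound an average
of the constraint violations, and say little about a constraint that carries a
small share of the mass. We prove that for network flows every constraint
converges at this rate. On any weighted directed graph, the unmodified
flow-Sinkhorn algorithm conserves flow at every vertex with relative error
$\tilde O(1/(\gamma k))$ after a transient of $\tilde O(1/\gamma^2)$ sweeps, up
to an absolute error that enters the bound only through its logarithm. The
theorem also covers other Bregman geometries, including capacitated flows. Its
proof replaces the dual gap by the gap to the solution of an obstacle problem,
and runs a De Giorgi iteration. For the Wasserstein-1 distance on a graph of
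diameter $D$ with lengths at least one, $\tilde O(D^2/\epsilon^2)$ sweeps give
relative accuracy $\epsilon$ on the cost, on the length of every route, and on
the mass delivered to every target. We show that $\Omega(D^2/\epsilon^2)$ sweeps
are needed for an accurate potential, whatever the value of $\gamma$. Finally,
we show that small perturbations of a network constraint matrix can make even
the dual convergence arbitrarily slow.
\end{abstract}

\section{Introduction}

Sinkhorn-type algorithms come with two kinds of worst-case guarantee. Contraction
arguments control every constraint, with constants that are exponential in the
inverse regularization. Dual ascent arguments have polynomial constants, but
control only an aggregate error. \citet{Peyre26} turned the second kind into a
general blueprint, and used it to analyze a new method for transport on graphs,
flow-Sinkhorn. This paper shows that on graphs one can have both properties at
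once, and determines the complexity of that method.

\paragraph{Entropic regularization of network flows.}
Consider a directed graph with $n$ vertices and $p$ arcs, without loops or
isolated vertices. An undirected edge is a pair of opposite arcs. For a flow
$x\in\RR^p$, let $(\diverg x)_i$ be the outflow minus the inflow at $i$. Given
costs $w$, supplies $b$ and a positive reference $z$, the regularized problem is
\begin{equation}\label{eq:primal}\tag{$\mathcal P_\gamma$}
 \min_{x\ge0}\ \{\dotp wx+\gamma\KL(x|z)\ :\ \diverg x=b\}.
\end{equation}
The iterates of flow-Sinkhorn satisfy all optimality conditions except
conservation. We measure their error at a vertex by the ratio $|r_i|/m_i$, where
$r=b-\diverg x$ is the residual and $m_i$ is the total flow on the arcs at $i$.
A bound on $\norm r_1$ allows a light source to ship nothing, or a light stream
to vanish halfway to its target. A bound on all the ratios excludes this.

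\paragraph{Robust rates.}
The contraction analysis of Sinkhorn's algorithm is due to \citet{FL89}. Robust
bounds for the $\ell^1$ error and the dual gap were given by \citet{AWR17} and
\citet{DGK18}; see \citet{Wang26} and \citet{He26} for recent refinements. The
case $b=0$ of \eqref{eq:primal} is matrix balancing. There, \citet{CAD25} prove
near-linear $\ell^1$ bounds for Osborne's algorithm, and \citet{ORY18} balance
every vertex with a variant whose running time is a high power of $n$. An
aggregate bound gives a vertexwise one only at the price of a power of the
smallest $m_i$, and thus of a power of the dimension.

\paragraph{Non-expansive iterations.}
Relaxation methods for convex network flows preserve the order of potentials
\citep{BE87}, so they are non-expansive in the supremum norm \citep{CT80}. Let
$B$ be the initial distance to a solution, which is of order $1/\gamma$ here.
Averaged non-expansive iterations have steps of size $O(B/\sqrt k)$
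\citep{BB96,CSV14}. This gives the best dimension-free vertexwise rate for
flow-Sinkhorn that we know of, and it is optimal for general non-expansive maps
\citep{BC18}. The rate $O(B/k)$ is available if one changes the algorithm by
anchoring it to its starting point \citep{SS17}. For the projections themselves
one has to use their variational structure. The classical precedents are the
$1/t$ decay of the velocity for convex gradient flows in Hilbert spaces
\citep{Brezis73}, and for linear symmetric Markov semigroups in $L^q$
\citep{Stein70}. Both need a fixed metric. Here the weights $m_i$ move with the
iterates, over a range that is exponential in $1/\gamma$.

\paragraph{Wasserstein-1 on graphs.}
On a graph of diameter $D$, \citet[Theorem~5.1]{Peyre26} states a bound of
$\tilde O(D^3/\epsilon^4)$ sweeps for additive error $\epsilon$ on the
distance, under a condition relating $p$ and $\epsilon$. Each sweep is local and
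costs $O(p)$. For the related minimum mean cycle problem, \citet{AP22} obtain
bounds quadratic in the diameter and in $1/\epsilon$ by matrix balancing.
Algorithms based on global preconditioners or dynamic data structures are
asymptotically faster \citep{Sherman17,Chen22}. Our subject is the behavior of
the projection method.

\paragraph{Contributions.}
The main result, Theorem~\ref{thm:main}, states that
$\tilde O(B/\eta+B^2)$ sweeps give relative error $\eta$ at every vertex, up to
an absolute error on which the bound depends logarithmically. It makes no
assumption on degrees, expansion or costs. It rests on
Proposition~\ref{prop:helper}, which localizes the two inequalities of the dual
blueprint to the vertices that are still far from balance. For $W_1$ on graphs,
Theorem~\ref{thm:w1} gives guarantees for every route and every target after
$\tilde O(D^2/\epsilon^2)$ sweeps. Non-expansiveness alone would give
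$\tilde O(D^4/\epsilon^4)$. Theorem~\ref{thm:lower} is a matching lower bound.
Proposition~\ref{prop:counter} shows that the network structure cannot be
replaced by the sign and balance conditions of \citet{Peyre26}.

\section{Iterative Bregman Projections on Graphs}
\label{sec:setting}

\paragraph{Bregman geometries and dual problem.}
Each arc $e=(i,j)$ carries a function $\varphi_e\in C^3(\RR)$ with
\begin{equation}\label{eq:qsc}
 \varphi_e''>0,\qquad|\varphi_e'''|\le\varphi_e'',
\end{equation}
a condition studied by \citet{Bach10}. We minimize $\sum_e\varphi_e^*(x_e)$
subject to $\diverg x=b$. The dual problem is to minimize
\[
 \En(u)\eqdef\sum_{e=(i,j)}\varphi_e(u_i-u_j)-\dotp bu,\qquad u\in\RR^n .
\]
We assume that $\En$ has a minimizer $u^\star$. Then $\sum_ib_i=0$, and $\En$ is
unchanged by adding a constant to $u$. The flow, residual and vertex weights of
a potential $u$ are
\[
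 x_e(u)\eqdef\varphi_e'(u_i-u_j),\qquad
 r(u)\eqdef b-\diverg x(u)=-\nabla\En(u),\qquad
 m_l(u)\eqdef\sum_{e=(i,j)\ni l}\varphi_e''(u_i-u_j).
\]
Problem~\eqref{eq:primal} corresponds to $\varphi_e(t)=z_e\ee^{t-w_e/\gamma}$.
In that case $m_i$ is the total flow on the arcs at $i$, and $\gamma u$ is the
potential in units of cost. The choice
$\varphi_e(t)=z_e\log(1+\ee^{t-w_e/\gamma})$ regularizes minimum-cost flow with
capacities $z_e$. Quadratic functions are also allowed.

\paragraph{Splitting and sweep map.}
We use the lifting of \citet{Peyre26}. Each arc has one copy of its flow at its
tail and one at its head. The set $\Cc_1$ imposes conservation at each vertex on
the copies that it holds, and $\Cc_2$ imposes equality of the two copies.

Write $\sum_{j\sim i}$ for a sum over all arcs at $i$, in either direction and
with multiplicity, where $j$ is the other endpoint. For such an arc $e$, put
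$f_{ij}(t)=\varphi'_e(t)$ if $i$ is its tail, and $f_{ij}(t)=-\varphi_e'(-t)$ if
$i$ is its head. This function is increasing, and $f_{ij}(u_i-u_j)$ is the flow
that leaves $i$ along $e$. Define $V_i(u)$ by
\begin{equation}\label{eq:V}
 \sum_{j\sim i}f_{ij}\bigl(u_i-u_j+2V_i(u)\bigr)=b_i .
\end{equation}
There is a unique root, because $b_i=\sum_{j\sim i}f_{ij}(u^\star_i-u^\star_j)$.
Start from two copies of $x(u)$, whose mirror coordinates are $u_i-u_j$. The
Bregman projection onto $\Cc_1$ adds $2V_i$ to the coordinate at the tail and
$-2V_j$ to the one at the head. The projection onto $\Cc_2$ averages them. One
sweep is therefore
\[
 u^{(k+1)}=\Psi(u^{(k)})\eqdef u^{(k)}+V(u^{(k)}).
\]
In the KL case \eqref{eq:V} is a quadratic equation in $\ee^{2V_i}$, and this is
flow-Sinkhorn.

We write $x^{(k)},r^{(k)},m^{(k)}$ for the quantities at $u^{(k)}$. Put
$v^{(k)}\eqdef u^{(k)}-u^{(k-1)}$ and
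$\Delta_0\eqdef\En(u^{(0)})-\En(u^\star)$. With $\osc=\max-\min$, fix
\[
 B\ge\max\{1,\osc(u^{(0)}-u^\star)\},
\]
and shift $u^\star$ so that $u^\star-B\le u^{(0)}\le u^\star$. By convexity,
$\Delta_0\le B\norm{r^{(0)}}_1$. The following facts are standard, and are
checked in Appendix~\ref{app:helpers}.

\begin{proposition}[Basic properties of the sweep]\label{prop:basic}
\leavevmode
\begin{enumerate}
\item[(a)] The maps $\mathrm{Id}+2V$ and $\Psi$ preserve order and commute with
the addition of constants. In particular $u^\star-B\le u^{(k)}\le u^\star$ for
all $k$.
\item[(b)] $\norm{V(u^{(k)})}_\infty\le B/\sqrt{\pi k}$ for $k\ge1$.
\item[(c)] $\En(u^{(k)})$ is nonincreasing. If $\norm{v^{(k)}}_\infty\le1/8$,
then $\En(u^{(k-1)})-\En(u^{(k)})\ge\frac12\sum_im_i^{(k)}(v_i^{(k)})^2$.
\end{enumerate}
\end{proposition}

\section{Vertexwise convergence}
\label{sec:main}

\begin{theorem}[Vertexwise robust rate]\label{thm:main}
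There is an absolute constant $C$ with the following property. Let
$\eta\in(0,1]$, $\delta>0$ and $L\eqdef\log(\ee+\Delta_0/(\eta\delta))$. Then
\begin{equation}\label{eq:main}
 \sum_{i=1}^n\Bigl(|r_i^{(k)}|-\eta\,m_i^{(k)}\Bigr)_+\le\delta
 \qquad\text{for every}\quad
 k\ge C\Bigl(\frac{BL^3}{\eta}+B^2L^7\Bigr).
\end{equation}
In particular, $|r_i^{(k)}|\le\eta\,m_i^{(k)}+\delta$ at every vertex.
\end{theorem}

For \eqref{eq:primal} one has $B=U/\gamma$, where $U$ is the dual radius in units
of cost. After $\tilde O(U^2/\gamma^2)$ sweeps the relative error is thus
$\tilde O(U/(\gamma k))$. The absolute error $\delta$ can be any inverse
polynomial in the size of the graph, at a polylogarithmic cost. The term
$B/\eta$ is necessary, by Remark~\ref{rem:sharp}.

\paragraph{Proof sketch.}
The usual proof of a dual rate has two parts: a sweep decreases the gap by about
$\sum_im_iv_i^2$, and the gap is at most $B$ times the residual. For each speed
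$\theta$, Section~\ref{sec:helpers} defines a smaller gap $J_\theta$. A sweep
decreases it by about $\sum_im_i(v_i-\theta)_+^2$, and it is bounded in terms of
the same sum at a slightly lower speed. It follows that raising $\theta$ by a
factor of about $1+1/L$, and waiting $O(BL^2/\theta)$ sweeps, divides the total
future value of this sum by $\ee$. We repeat this $O(L)$ times, in the manner of
\citet{DG57}. The full proof is in Appendix~\ref{app:main}.

\paragraph{Beyond networks.}
\citet[Appendix~G]{Peyre26} proposes a sign condition and a balance condition as
a sufficient test for non-expansiveness. They hold whenever both blocks are
nonnegative with unit column sums. The next example passes this test, and has no
robust rate even for the dual gap. At $\lambda=0$ its matrix is that of a
bipartite network.

\begin{proposition}[No robust rate near a network]\label{prop:counter}
For $0<\lambda\le1/2$, let
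\[
 A_1=\begin{pmatrix}1-\lambda&0&1&0\\ \lambda&1&0&1\end{pmatrix},\quad
 A_2=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&1\end{pmatrix},\quad
 x^\star=(1,\lambda,4,\lambda),\quad z=(9,\lambda,1,\lambda).
\]
With zero cost and $\gamma=1$, run alternating KL projections from $z$ onto the
sets $\{A_sx=A_sx^\star\}$, $s=1,2$. All iterates have mass at most $11$, and
there are optimal multipliers of supremum norm at most $4$. Yet the dual gap is
at least $1/2$ for $1\le k\le1/(6\lambda)$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. It shows that Proposition~G.2 of
\citet{Peyre26} needs an additional hypothesis. The monotonicity of the Sinkhorn
and flow-Sinkhorn sweeps is not affected.

\section{Localized Gap Helpers}
\label{sec:helpers}

The dual gap compares $u$ with $u^\star$, and it is dominated by the heavy
vertices. We compare $u$ instead with the lowest potential above it that moves
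upward slowly. This is the least supersolution of an obstacle problem, as in
classical potential theory.

\begin{definition}[Envelope and localized gap]
For $\theta>0$ and $u^\star-B\le u\le u^\star$, let
\[
 Y_\theta(u)\eqdef\inf\{y\in\RR^n:\ y\ge u,\ V(y)\le\theta\},\qquad
 J_\theta(u)\eqdef\En(u)-\En(Y_\theta(u)),
\]
where the infimum is coordinatewise. The active set is
$S_\theta(u)\eqdef\{i:Y_\theta(u)_i>u_i\}$.
\end{definition}

\begin{proposition}[Properties of the envelope]\label{prop:env}
Let $y=Y_\theta(u)$. Then $0\le y-u\le B$ and $V(y)\le\theta$. On $S_\theta(u)$
one has $V(y)=\theta$ and $r(y)\ge0$. Moreover $J_\theta(u)\ge0$ and
$Y_\theta(\Psi(u))\le y+\theta$.
\end{proposition}

The progress made above speed $\theta$ during sweep $t$ is measured by
\[
 Q_t(\theta)\eqdef\sum_im_i^{(t)}\bigl(v_i^{(t)}-\theta\bigr)_+^2 .
\]

\begin{proposition}[Localized gap bound and localized descent]\label{prop:helper}
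There are absolute constants $c_0,C_0>0$ such that the following holds. Let
$0<\sigma\le\theta$ and $\xi>0$ satisfy $B\theta\le\xi^2$ and
$\xi\theta\le c_0\sigma$. If $t\ge1$ and $\norm{v^{(t)}}_\infty\le\xi$, then
\begin{align}
 J_\theta(u^{(t)})&\le C_0\,\frac{B\theta}{\sigma^2}\,Q_t(\theta-2\sigma),
 \label{eq:gap}\\
 J_\theta(u^{(t-1)})-J_\theta(u^{(t)})&\ge\frac12Q_t(\theta)
 -C_0\,\xi\,\frac{\theta^2}{\sigma^2}\,Q_t(\theta-2\sigma).\label{eq:descent}
\end{align}
\end{proposition}

\paragraph{Proof sketch.}
Raising the potential on the active set can only increase the flow that leaves
it. So the total residual of $u$ on this set is at least that of the envelope,
which moves at speed $\theta$ there. This bounds the weight of the set. It also
shows that the lag of its slow vertices is compensated by the lead of the fast
ones. Submodularity of $\En$ expresses the change of $J_\theta$ through this lead
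and this lag. The first-order terms cancel, and $Q_t(\theta)$ remains. The
weights of $u$ and of its envelope are different, but changing them by a constant
factor would take more energy than the active set holds when $B\theta$ is small.
The argument therefore never compares weights at distant times. See
Appendix~\ref{app:helpers} for the proofs.

\section{Complexity of flow-Sinkhorn for \texorpdfstring{$W_1$}{W1} on graphs}
\label{sec:w1}

\paragraph{$W_1$ distance on graphs.}
Let the graph be strongly connected, with lengths scaled so that $w_e\ge1$. Let
$D$ be the largest shortest-path distance. Let $b=\mu-\nu$, where $\mu,\nu$ are
probability vectors with disjoint supports. Any nonzero input has this form after
removing the common mass and rescaling. With
$\Lip(\phi)\eqdef\max_{e=(i,j)}(\phi_i-\phi_j)/w_e$,
\[
 W_1\eqdef\min\{\dotp wx:\ x\ge0,\ \diverg x=b\}
 =\max\{\dotp b\phi:\ \Lip(\phi)\le1\}\in[1,D].
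\]
Flow-Sinkhorn starts from $u^{(0)}=0$.

\begin{theorem}[Accuracy for every route and every target]\label{thm:w1}
There are absolute constants $\epsilon_0,C>0$ such that the following holds. Let
$0<\epsilon\le\epsilon_0$ and $0<\delta\le1/2$. Run flow-Sinkhorn with $z=1$ and
$\gamma=\epsilon/\log(p/\delta)$, and take any
\[
 k\ge C\,\frac{D^2}{\epsilon^2}\log^9\frac{pD}{\epsilon\delta}.
\]
Then $\phi\eqdef\gamma u^{(k)}/(1+\epsilon)$ satisfies $\Lip(\phi)\le1$, and
$O(p\log p)$ further operations give:
\begin{enumerate}
\item[(i)] a feasible flow $\bar x$ with
$\dotp w{\bar x}-\dotp b\phi\le C\epsilon\,W_1$;
\item[(ii)] a random walk with stopping whose every possible route, from $i$ to
$j$ say, has length at most $(1+C\epsilon)(\phi_i-\phi_j)$. Started from $\mu$,
it stops with a law $\tilde\nu$ such that
\[
 \sum_i\bigl(|\tilde\nu_i-\nu_i|-C\epsilon\,\nu_i\bigr)_+\le C\delta .
\]
\end{enumerate}
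\end{theorem}

If $\delta$ is $\epsilon$ times the smallest positive entry of $\nu$, every
target receives its demand within a factor $1\pm2C\epsilon$. By weak duality,
every part of the resulting transport plan, however light, is within a factor
$1+C\epsilon$ of optimal between its own marginals.

\paragraph{Proof sketch.}
A cut argument gives $B=2D/\gamma$, and we apply Theorem~\ref{thm:main} with
$\eta=\epsilon/D$. Item (i) uses only the resulting bound on $\norm r_1$. For
item (ii), the arcs with non-negligible flow are nearly tight for $\phi$, so they
form an acyclic graph of depth $O(D)$. A particle that follows the flow meets a
relative error $O(\eta)$ at each vertex, and these errors add up to
$O(\epsilon)$. Details are in Appendix~\ref{app:w1}.

\paragraph{A matching lower bound.}
Call a nonconstant $u$ \emph{$\epsilon$-accurate} if
$\dotp bu\ge(1-\epsilon)W_1\Lip(u)$. By item (i), all iterates in
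Theorem~\ref{thm:w1} are $C\epsilon$-accurate.

\begin{theorem}[Lower bound for every regularization]\label{thm:lower}
Let $D$ be a positive multiple of $10$ and $0<\epsilon\le1/300$. On the
undirected path with $D$ unit edges there are $\mu,\nu$, with $W_1\ge D/10$, such
that for every $\gamma>0$ and every constant reference $z$, some iterate of index
at least $\lfloor(D/(120\epsilon))^2\rfloor$ is not $\epsilon$-accurate.
\end{theorem}

\paragraph{Proof sketch.}
Two streams of different intensities force the potential to have slope
$\Omega(1/\epsilon)$. They must also exchange a mass of order $\epsilon$, which
requires shifting one against the other by $\Omega(D/\epsilon)$. The imbalance is
shared among $\Omega(D)$ vertices, so the shift proceeds at speed
$O(\epsilon/D)$. Appendix~\ref{app:w1} proves this with an explicit barrier.

\medskip
The worst-case number of sweeps for an $\epsilon$-accurate potential is therefore
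$\tilde\Theta(D^2/\epsilon^2)$. For an additive error $\epsilon$ it is
$\tilde\Theta(D^4/\epsilon^2)$. Compared with the bound stated by
\citet{Peyre26}, the power of $1/\epsilon$ drops from four to two. The power of
$D$ is larger because the choice $\gamma\asymp\epsilon$ made there leaves out the
mass of the optimal flow, which can be of order $D$.

\section*{Conclusion}

On network flow problems, Bregman projections satisfy each constraint at the
rate that the dual analysis gives for the average. Order preservation and energy
descent are both used, and the localized gap combines them. This yields the
complexity of flow-Sinkhorn up to logarithms, with guarantees for individual
routes and targets. We have not optimized the logarithms. We do not know whether
the transient $B^2$ in Theorem~\ref{thm:main} is needed when $\eta$ is much larger
than $1/B$. The lower bound concerns potentials at a fixed $\gamma$, and leaves
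room for schemes that vary $\gamma$.

\appendix

\section{Proof of the vertexwise rate}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\lceil\log(\ee+32\Delta_0/(\eta\delta))\rceil=O(L)$. With the constants of
Proposition~\ref{prop:helper}, put $c_1=\min\{1/8,\,c_0/4,\,1/(64\ee C_0)\}$ and
\[
 \xi=\frac{c_1}{N^2},\qquad
 \eta_0=\min\Bigl\{\frac\eta8,\frac{\xi^2}B\Bigr\},\qquad
 \sigma=\frac{\eta_0}{4N},\qquad
 \tau=\Bigl\lceil\frac B{\eta_0\xi}\Bigr\rceil .
\]
For $0\le l\le N$, define
\[
 \theta_l=\frac{\eta_0}2+2l\sigma\le\eta_0,\qquad
 t_l=\lceil B^2/\xi^2\rceil+l\tau,\qquad
 Z_l=\sum_{t>t_l}Q_t(\theta_l).
\]
By Proposition~\ref{prop:basic}(b), $\norm{v^{(t)}}_\infty\le\xi$ for $t>t_0$.
By part (c), $Z_0\le2\Delta_0$.

Let $1\le l\le N$. We have $\sigma\le\theta_l\le4N\sigma$, $B\theta_l\le\xi^2$
and $4N\xi\le c_0$. So Proposition~\ref{prop:helper} applies with
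$\theta=\theta_l$ at all times $t>t_0$. Some $s\in(t_{l-1},t_l]$ satisfies
$Q_s(\theta_{l-1})\le Z_{l-1}/\tau$. Sum \eqref{eq:descent} over $t>s$, use
$J_{\theta_l}\ge0$, and then apply \eqref{eq:gap} at time $s$:
\[
 Z_l\le2J_{\theta_l}(u^{(s)})+32C_0\xi N^2Z_{l-1}
 \le32C_0N^2\Bigl(\frac B{\eta_0\tau}+\xi\Bigr)Z_{l-1}
 \le64C_0c_1Z_{l-1}\le\frac{Z_{l-1}}{\ee}.
\]
Hence $Q_k(\eta_0)\le2\ee^{-N}\Delta_0$ for all $k>t_N$.

Replacing $(u,b,\varphi_e(t))$ by $(-u,-b,\varphi_e(-t))$ preserves the
assumptions, $B$, $\Delta_0$ and the weights, and changes $v^{(k)}$ into
$-v^{(k)}$. For $k>t_N$, dropping the index $k$, we therefore have
\begin{equation}\label{eq:tail}
 \sum_im_i(|v_i|-\eta/8)_+^2\le4\ee^{-N}\Delta_0 .
\end{equation}
Let $\alpha_i=(|v_i|-\eta/4)_+$. The elementary inequality
\begin{equation}\label{eq:amgm}
 s_+\le\frac{(s+h)_+^2}{4h}\qquad(s\in\RR,\ h>0)
\end{equation}
gives $\alpha_i\le2(|v_i|-\eta/8)_+^2/\eta$. Put $g_{ij}=f_{ij}'(u_i-u_j)$. By
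\eqref{eq:lin} and \eqref{eq:res} below,
\[
 |r_i|\le2\sum_{j\sim i}g_{ij}(|v_i|+|v_j|)
 \le\eta m_i+2\sum_{j\sim i}g_{ij}(\alpha_i+\alpha_j).
\]
With \eqref{eq:tail}, the sum in \eqref{eq:main} is at most
$4\dotp m\alpha\le32\ee^{-N}\Delta_0/\eta\le\delta$. Finally,
\[
 t_N=O(B^2N^4+BN^3/\eta_0)=O(BL^3/\eta+B^2L^7).\qedhere
\]
\end{proof}

\section{Proofs of the helper results}
\label{app:helpers}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) Let $T=\mathrm{Id}+2V$. The number $T_i(u)$ solves
$\sum_{j\sim i}f_{ij}(T_i-u_j)=b_i$. Since the $f_{ij}$ are increasing, $T$
preserves order and commutes with constants. So does $\Psi=(\mathrm{Id}+T)/2$.
Both maps fix $u^\star$ and $u^\star-B$.

(b) We use the main theorem of \citet{CSV14}. If $T$ is a non-expansive self-map
of a bounded convex subset $K$ of a normed space, and
$u^{(t)}=(1-\alpha_t)u^{(t-1)}+\alpha_tT(u^{(t-1)})$ with $u^{(0)}\in K$ and
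$\alpha_t\in[0,1]$, then
\[
 \norm{T(u^{(k)})-u^{(k)}}\le
 \frac{\operatorname{diam}K}{\sqrt{\pi\sum_{t=1}^k\alpha_t(1-\alpha_t)}} .
\]
By (a), $T$ is non-expansive in the supremum norm and preserves the box
$[u^\star-B,u^\star]$. Take $\alpha_t=1/2$.

(c) Write $u^-=u^{(k-1)}$ and $v=v^{(k)}$. Convexity gives
$\varphi_e(t+v_i-v_j)\le\frac12\varphi_e(t+2v_i)+\frac12\varphi_e(t-2v_j)$. Hence
\[
 \En(u^-+v)-\En(u^-)\le\sum_ih_i(v_i),\qquad
 h_i(t)\eqdef\int_0^t\Bigl(\sum_{j\sim i}f_{ij}(u_i^--u_j^-+2s)-b_i\Bigr)ds .
\]
Each $h_i$ is convex, vanishes at $0$, and is minimal at $v_i$. If
$\norm v_\infty\le1/8$, then \eqref{eq:qsc} gives
$h_i''\ge2\ee^{-1/4}m_i^{(k)}\ge m_i^{(k)}$ between $0$ and $v_i$. Thus
$h_i(v_i)\le-\frac12m_i^{(k)}v_i^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
The set defining $y$ contains $u^\star$, so $u\le y\le u^\star\le u+B$. Every
$y'$ in this set satisfies $\Psi(y)\le\Psi(y')\le y'+\theta$. Taking the infimum
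gives $V(y)\le\theta$.

Suppose that $y_i>u_i$ and $V_i(y)<\theta$. Lowering $y_i$ slightly keeps
$V_i<\theta$, and by monotonicity it does not increase $V_j$ for $j\ne i$. This
contradicts minimality. So $V(y)=\theta$ on the active set, and $r(y)\ge0$ there
by \eqref{eq:V}. By convexity, $J_\theta(u)\ge\dotp{r(y)}{y-u}\ge0$.

Finally, $\Psi(u)\le\Psi(y)\le y+\theta$ and $V(y+\theta)\le\theta$. Hence
$Y_\theta(\Psi(u))\le y+\theta$.
\end{proof}

\paragraph{Notation for one sweep.}
We now work under the assumptions of Proposition~\ref{prop:helper}. They imply
$\theta\le\xi\le c_0$. Constants in $O(\cdot)$ are absolute and do not depend on
$c_0$, which is chosen small enough. Write
\[
 u^-=u^{(t-1)},\quad u=u^{(t)},\quad v=u-u^-,\quad m=m(u),\quad
 y=Y_\theta(u),\quad d=y-u,\quad S=S_\theta(u),
\]
and $m(S)=\sum_{i\in S}m_i$. For an arc joining $i$ and $j$, put
\[
 g_{ij}=f_{ij}'(u_i-u_j),\qquad
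 \psi_{ij}(s)=f_{ij}(u_i-u_j+s)-f_{ij}(u_i-u_j).
\]
Then $m_i=\sum_{j\sim i}g_{ij}$ and $\psi_{ij}$ is increasing. Seen from the other
end of the same arc, $g_{ji}=g_{ij}$ and $\psi_{ji}(-s)=-\psi_{ij}(s)$.
Condition~\eqref{eq:qsc} gives
\begin{equation}\label{eq:lin}
 \ee^{-|s|}g_{ij}\le\psi_{ij}'(s)\le\ee^{|s|}g_{ij}.
\end{equation}
Equation~\eqref{eq:V} at $u^-$ reads
$b_i=\sum_{j\sim i}f_{ij}(u_i-u_j+v_i+v_j)$. Hence, for every $q\in\RR^n$,
\begin{equation}\label{eq:res}
 r_i(u+q)=\sum_{j\sim i}\bigl[\psi_{ij}(v_i+v_j)-\psi_{ij}(q_i-q_j)\bigr].
\end{equation}
Define the \emph{lead} $a$ and the \emph{lag} $c$ by
\[
 a=(v-\theta)_+,\qquad c=\min\{d,(\theta-v)_+\}.
\]
They have disjoint supports, and $c$ vanishes outside $S$. Also $a\le\xi$,
$c\le2\xi$ and $v\le\theta+a-c$. Finally, put
\[
 P=\dotp m{(v-\theta+\sigma)_+},\qquad R=\theta\,m(S)+P,
\]
so that $\dotp ma\le P\le R$.

\begin{lemma}[Balance on the active set]\label{lem:balance}
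One has
\[
 R\le\frac\theta{\sigma^2}\,Q_t(\theta-2\sigma),\qquad
 J_\theta(u)=O(BR),\qquad
 \dotp mc\le\dotp ma+O(\xi R).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the residual of $u$.} Let $\Sigma=\sum_{i\in S}r_i(u)_+$. In
\eqref{eq:res} with $q=0$, bound each $v_l$ by
$\theta-\sigma+(v_l-\theta+\sigma)_+$, which lies in $[0,\xi]$. By \eqref{eq:lin}
and the symmetry of $g$,
\begin{equation}\label{eq:upper}
 \Sigma\le2(\theta-\sigma)m(S)+2P+O(\xi R).
\end{equation}
In particular $\Sigma=O(R)$. By convexity,
$J_\theta(u)\le\dotp{r(u)}d\le B\Sigma$. This is the second claim.

\emph{Step 2: the weights of $y$.} Let $\chi_{ij}=1-\ee^{-|d_i-d_j|}$, which is
at most $|d_i-d_j|$. By \eqref{eq:lin},
\[
 |\psi_{ij}(d_i-d_j)|\ge g_{ij}\chi_{ij},\qquad
 \psi_{ij}'(d_i-d_j)\ge g_{ij}(1-\chi_{ij}).
\]
Each arc is counted twice in a double sum, and $r(y)\ge0$ on $S$. Therefore
\[
 \sum_i\sum_{j\sim i}g_{ij}\chi_{ij}^2
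 \le\sum_i\sum_{j\sim i}\psi_{ij}(d_i-d_j)\,(d_i-d_j)
 =2\dotp{r(u)-r(y)}d\le2B\Sigma .
\]
Write $\hat m=m(y)$. The Cauchy--Schwarz inequality and $B\theta\le\xi^2$ give
\[
 \theta\bigl(m(S)-\hat m(S)\bigr)
 \le\theta\sum_{i\in S}\sum_{j\sim i}g_{ij}\chi_{ij}
 \le\sqrt{2B\theta}\,\sqrt{\theta\,m(S)\,\Sigma}=O(\xi R).
\]
For $i\in S$ we have $V_i(y)=\theta$, so $r_i(y)\ge2\theta\ee^{-2\theta}\hat m_i$
by \eqref{eq:V} and \eqref{eq:qsc}. Hence
\[
 \sum_{i\in S}r_i(y)\ge2\theta\,m(S)-O(\xi R).
\]

\emph{Step 3: the flux out of $S$.} Let
$\Gamma=\sum_{i\in S}\sum_{j\sim i,\,j\notin S}g_{ij}c_i$, so that
$0\le\Gamma\le\dotp mc$. The arcs inside $S$ cancel in the next sum, and $d\ge c$:
\[
 \sum_{i\in S}\bigl(r_i(u)-r_i(y)\bigr)
 =\sum_{i\in S}\ \sum_{j\sim i,\,j\notin S}\psi_{ij}(d_i)\ge\ee^{-2\xi}\Gamma .
\]
Together with Step 2, this gives
\begin{equation}\label{eq:flux}
 \sum_{i\in S}r_i(u)\ge2\theta\,m(S)+\ee^{-2\xi}\Gamma-O(\xi R).
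\end{equation}
Comparing with \eqref{eq:upper}, we get
$\sigma m(S)\le P+C'\xi(\theta m(S)+P)$ for an absolute constant $C'$. If
$C'c_0\le1/2$, then $m(S)\le3P/\sigma$, and so $R\le4\theta P/\sigma$. By
\eqref{eq:amgm}, $P\le Q_t(\theta-2\sigma)/(4\sigma)$. The first claim follows.

\emph{Step 4: lag and lead.} Insert $v\le\theta+a-c$ in \eqref{eq:res}. We have
\[
 \sum_{i\in S}\sum_{j\sim i}g_{ij}(a_i+a_j)\le2\dotp ma,\qquad
 \sum_{i\in S}\sum_{j\sim i}g_{ij}(c_i+c_j)=2\dotp mc-\Gamma .
\]
Since $\psi_{ij}(s)=g_{ij}\,(s+O(\xi|s|))$ for $|s|\le4\xi$, it follows that
\begin{align*}
 \sum_{i\in S}r_i(u)
 &\le\sum_{i\in S}\sum_{j\sim i}\psi_{ij}(2\theta+a_i+a_j-c_i-c_j)\\
 &\le2\theta\,m(S)+2\dotp ma-2\dotp mc+\Gamma+O\bigl(\xi(R+\dotp mc)\bigr).
\end{align*}
Compare this with \eqref{eq:flux}. The terms in $\Gamma$ cancel up to
$O(\xi\dotp mc)$. Thus $\dotp mc\le\dotp ma+O(\xi(R+\dotp mc))$. For small $c_0$
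the last term is absorbed, which proves the third claim.
\end{proof}

\begin{lemma}[Change of the localized gap]\label{lem:change}
One has $J_\theta(u^-)-J_\theta(u)\ge\dotp{r(u^-+a)}a-\dotp{r(u)}c$.
\end{lemma}

\begin{proof}
The function $\En$ is submodular:
$\En(q\vee q')+\En(q\wedge q')\le\En(q)+\En(q')$. Indeed, the differences of
$q\vee q'$ and $q\wedge q'$ across an arc lie between those of $q$ and $q'$ and
have the same sum, and $\varphi_e$ is convex.

Put $y^-=Y_\theta(u^-)$ and
\[
 \bar u=(u^-+\theta)\vee u=u^-+\theta+a=u+(\theta-v)_+ ,
\]
so that $y\wedge\bar u=u+c$. By Proposition~\ref{prop:env},
$y^-+\theta\ge y\ge u$. Hence $y^-+\theta\ge y\vee\bar u$. Equality holds outside
$S_\theta(u^-)$, because $y^-+\theta=u^-+\theta\le\bar u$ there. On
$S_\theta(u^-)$ we have $r(y^-+\theta)=r(y^-)\ge0$. Convexity and then
submodularity give
\[
 \En(y^-)=\En(y^-+\theta)\le\En(y\vee\bar u)\le\En(y)+\En(u^-+a)-\En(u+c).
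\]
Consequently,
\[
 J_\theta(u^-)-J_\theta(u)\ge
 \bigl[\En(u^-)-\En(u^-+a)\bigr]+\bigl[\En(u+c)-\En(u)\bigr].
\]
Apply convexity to each bracket, recalling that $r=-\nabla\En$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:helper}]
The first two claims of Lemma~\ref{lem:balance} give \eqref{eq:gap}. For
\eqref{eq:descent}, we bound the two terms in Lemma~\ref{lem:change}.

Suppose that $a_i>0$. Apply \eqref{eq:res} with $q=a-v$. Then $q_i=-\theta$ and
$q_j\ge-v_j$, so
\[
 r_i(u^-+a)\ge\sum_{j\sim i}\bigl[\psi_{ij}(v_i+v_j)-\psi_{ij}(v_j-\theta)\bigr]
 \ge\ee^{-4\xi}m_i(2\theta+a_i).
\]
Suppose that $c_i>0$. Then $v_i+v_j\le2\theta+(a_j-c_i)_+$. Since
$c_i(a_j-c_i)_+\le a_j^2/4$,
\[
 c_i\,r_i(u)\le\ee^{4\xi}\sum_{j\sim i}g_{ij}\bigl(2\theta c_i+a_j^2/4\bigr).
\]
Sum over $i$, and note that $\dotp m{a^2}=Q_t(\theta)$:
\[
 J_\theta(u^-)-J_\theta(u)\ge
 \bigl(\ee^{-4\xi}-\tfrac14\ee^{4\xi}\bigr)Q_t(\theta)
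 +2\theta\bigl(\ee^{-4\xi}\dotp ma-\ee^{4\xi}\dotp mc\bigr).
\]
For small $c_0$ the first coefficient is at least $1/2$. By the third claim of
Lemma~\ref{lem:balance} and $\dotp ma\le R$, the second term is at least
$-O(\xi\theta R)$. The bound on $R$ in that lemma gives \eqref{eq:descent}.
\end{proof}

\section{Proofs for \texorpdfstring{$W_1$}{W1} on graphs}
\label{app:w1}

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
Let $\Lambda=\log(p/\delta)\ge1$. Then $\gamma\le\gamma\Lambda=\epsilon$ and
$\ee^{-1/\gamma}\le\delta/p$. By strong connectivity $\En$ is coercive modulo
constants, so a minimizer exists.

\emph{Step 1: a Lipschitz bound.} Suppose that $\norm{r(u)}_1\le1$, and let
$e=(i,j)$. If $u_i\le u_j$, then $x_e(u)\le\delta/p$. Otherwise $e$ leaves the set
$\{l:u_l\ge u_i\}$. The net outflow of this set is at most $2$, and the arcs
entering it carry at most $\delta$ in total. In both cases $x_e(u)\le5/2<\ee$. So
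$\gamma(u_i-u_j)\le w_e+\gamma$, and
\begin{equation}\label{eq:lip}
 \norm{r(u)}_1\le1\quad\Longrightarrow\quad\Lip(\gamma u)\le1+\epsilon .
\end{equation}
Applied to $u^\star$, this allows $B=2D/\gamma$. It follows that
$\osc(u^{(k)})\le2B$. Also $\norm{r^{(0)}}_1\le2+2\delta$, so $\Delta_0\le3B$.

Apply Theorem~\ref{thm:main} with $\eta=\epsilon/D$ and absolute error
$\min\{\delta,\eta\}$. Its logarithm is $L=O(\log(pD/(\epsilon\delta)))$, and
$B=2D\Lambda/\epsilon$. So it applies to all $k$ in the statement. We drop the
index $k$.

\emph{Step 2: item (i).} Let $H=\dotp wx$. Since $\sum_im_i\le2H$, we have
$D\norm r_1\le\epsilon(2H+1)$. From $s\log s\ge-\Lambda s-\ee^{-\Lambda}$ we get
\[
 \gamma\dotp{b-r}u=\sum_e(w_ex_e+\gamma x_e\log x_e)\ge(1-\epsilon)H-\epsilon .
\]
The entries of $r$ sum to zero, so
$\gamma|\dotp ru|\le\gamma B\norm r_1=2D\norm r_1$. Thus
\begin{equation}\label{eq:cost}
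 (1-5\epsilon)H\le\gamma\dotp bu+3\epsilon .
\end{equation}
Since $\gamma\dotp bu\le4D$, this gives $H=O(D)$. Hence
$\norm r_1=O(\epsilon)$, which is at most $1$ for small $\epsilon_0$. By
\eqref{eq:lip}, $\Lip(\phi)\le1$, and so $\dotp b\phi\le W_1$. Using
\eqref{eq:cost} again, with $W_1\ge1$,
\[
 H\le\dotp b\phi+O(\epsilon W_1),\qquad D\norm r_1=O(\epsilon W_1).
\]
Send $r_+$ to a fixed root, and from there to $r_-$, along two shortest-path
trees. This costs at most $D\norm r_1$. Adding this flow to $x$ gives $\bar x$.

\emph{Step 3: item (ii).} Keep the arcs with $x_e\ge\delta/p$. On such an arc,
$\gamma(u_i-u_j)\ge w_e-\epsilon\ge(1-\epsilon)w_e$. So the kept arcs form an
acyclic graph, and a kept path from $i$ to $j$ has length at most
$\frac{1+\epsilon}{1-\epsilon}(\phi_i-\phi_j)\le2D$. In particular it has at most
$2D$ arcs.

Let $I_i$ be $\mu_i$ plus the kept inflow at $i$, and let $E_i$ be $\nu_i$ plus
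the kept outflow. The discarded arcs carry at most $\delta$ in total, so
\eqref{eq:main} gives
\[
 \sum_i\bigl(|I_i-E_i|-\eta(I_i+E_i)\bigr)_+\le5\delta .
\]
Add the $i$-th term of this sum to $\mu_i$ if $I_i<E_i$, and to $\nu_i$ otherwise.
Denote the new quantities by $\mu',\nu',I',E'$. Then
$|I_i'-E_i'|\le\eta(I_i'+E_i')$. So either both numbers vanish, in which case we
ignore the vertex, or $|\log(I_i'/E_i')|\le3\eta$.

At $i$, let the walk stop with probability $\nu_i'/E_i'$, and take each kept
outgoing arc $e$ with probability $x_e/E_i'$. Start it from the measure $\mu'$.
The mass $M_i$ that visits $i$ satisfies
\[
 M_i=\mu_i'+\sum_{e=(j,i)\text{ kept}}x_e\,\frac{M_j}{E_j'} .
\]
Thus $M_i/I_i'$ is a weighted average of $1$ and of the ratios $M_j/E_j'$ at the
predecessors of $i$. Induction on the depth gives
$|\log(M_i/E_i')|\le3\eta(2D+1)\le9\epsilon$. The mass that stops at $i$ is
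therefore within a factor $\ee^{\pm9\epsilon}$ of $\nu_i'$. Starting from $\mu$
instead changes the stopping law by at most $5\delta$ in $\ell^1$. Since
$\norm{\nu'-\nu}_1\le5\delta$, item (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=D/10$ and $\rho=2\epsilon$. On the vertices $0,\dots,10h$, put
\[
 \mu_0=\tfrac23,\quad\nu_h=\tfrac23-\rho,\qquad
 \mu_{10h}=\tfrac13,\quad\nu_{9h}=\tfrac13+\rho .
\]
Then $W_1=h+8\rho h\le2h$. For $\ell=\Lip(u)$,
\begin{equation}\label{eq:slack}
 \ell W_1-\dotp bu=\tfrac23\bigl[\ell h-(u_0-u_h)\bigr]
 +\tfrac13\bigl[\ell h-(u_{10h}-u_{9h})\bigr]
 +\rho\bigl[8\ell h-(u_h-u_{9h})\bigr].
\end{equation}
The three terms are nonnegative. If $u$ is $\epsilon$-accurate, each is at most
$2\epsilon\ell h$. Put $K=z\ee^{-1/\gamma}$. A potential drop $s$ along an edge
produces the net flow $2K\sinh s$. Define $\beta>\beta'>0$ by $2K\sinh\beta=2/3$
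and $2K\sinh\beta'=1/3$.

Let $t=\lfloor(D/(120\epsilon))^2\rfloor$, so that $t\ge6D^2$. Suppose that all
iterates from index $t$ on are $\epsilon$-accurate.

\emph{Step 1: the slope is large.} The minimizer is unique up to constants. By
Proposition~\ref{prop:basic}(a) and (b), the iterates converge to it up to
constants, so $u^\star$ is $\epsilon$-accurate. We have $\Lip(u^\star)=\beta$, and
the second term of \eqref{eq:slack} gives $\beta-\beta'\le6\epsilon\beta$. By the
mean value theorem,
$\beta-\beta'\ge\frac12\tanh\beta\ge\frac\beta{2(1+\beta)}$. Hence
$\beta\ge1/(24\epsilon)$.

Proposition~\ref{prop:basic}(b), with $B=\beta D$, gives
$|V_0(u^{(t)})|\le\beta/4$. At the end vertex, \eqref{eq:V} reads
$u_0-u_1+2V_0(u)=\beta$. Therefore $\ell\eqdef\Lip(u^{(t)})\ge\beta/2$.

\emph{Step 2: a barrier.} Let $y$ vanish on $[h,9h]$. Extend it so that, for
$1\le s\le h$, the $s$-th edge from the left end carries the net inward flow
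$\frac23-\rho s/h$, and the $s$-th edge from the right end carries
$\frac13+\rho s/h$. Then $0\le y\le\beta h$. The residual $r(y)$ vanishes on
$[h,9h]$. Elsewhere $|r_i(y)|=\rho/h$ and $m_i(y)\ge1/3$. By \eqref{eq:V},
$|r_i|\ge m_i(1-\ee^{-2|V_i|})$, so $\norm{V(y)}_\infty\le3\rho/h$.

Since $y-\beta h\le u^{(0)}\le y$, order preservation gives
\[
 y-\beta h-3k\rho/h\le u^{(k)}\le y+3k\rho/h\qquad(k\ge0).
\]
In particular,
\begin{equation}\label{eq:barrier}
 u_h^{(k)}-u_{9h}^{(k)}\le3\beta h\qquad\text{for }k\le\beta h^2/(3\rho).
\end{equation}

\emph{Step 3: conclusion.} By Step 1,
$t\le h^2/(144\epsilon^2)\le\beta h^2/(3\rho)$. The third term of
\eqref{eq:slack} at $u^{(t)}$ is then at least
$\rho(8\ell h-6\ell h)=4\epsilon\ell h$. This contradicts the accuracy of
$u^{(t)}$.
\end{proof}

\begin{remark}[The term $B/\eta$ is necessary]\label{rem:sharp}
\normalfont
The bound \eqref{eq:barrier} holds for any $\beta>0$ and $\rho\le1/16$. Suppose
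that $2\ee^{-\beta/2}\le\rho\le1/16$, and put $B=\beta D$ and $\eta=\rho/(16D)$.
The range of $k$ in \eqref{eq:barrier} is then $k\le B/(4800\eta)$. In this range
some middle edge has a drop of at most $\beta/2$, and hence a net flow of at most
$\ee^{-\beta/2}\le\rho/2$. It should carry $\rho$, so $\norm r_1\ge\rho$. Each
edge carries a gross flow of at most $1+\norm r_1+2K\le2+\norm r_1$. It follows
that
\[
 \sum_i(|r_i|-\eta m_i)_+\ge\norm r_1-2\eta D(2+\norm r_1)\ge\rho/2 .
\]
So the bound in \eqref{eq:main} with $\delta=\eta$ fails for all
$k\le B/(4800\eta)$.
\end{remark}

\section{Proof for the split that is not a network}
\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The only feasible point is $x^\star$. The multipliers $u_1=(\log4,0)$ and
$u_2=(-\log9-(1-\lambda)\log4,0,0)$ satisfy
$A_1^\top u_1+A_2^\top u_2=\log(x^\star/z)$. They are therefore optimal, and their
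entries are at most $\log36<4$ in absolute value. The mass is $10+2\lambda$ at the
start and $5+2\lambda$ after each projection. The dual gap equals
$\KL(x^\star|x^{(k)})$.

The first constraint set is given by $(1-\lambda)x_1+x_3=5-\lambda$ and
$\lambda x_1+x_2+x_4=3\lambda$. On it, $x_1\le3$, $x_2\le3\lambda$ and
$x_3\ge2+2\lambda$. The projection onto it multiplies the four coordinates by
$(\alpha^{1-\lambda}\beta^\lambda,\beta,\alpha,\beta)$ for some $\alpha,\beta>0$.

In the first sweep $\alpha=x_3\ge1$. So $9\beta^\lambda\le3$, that is,
$\beta\le3^{-1/\lambda}$. Each projection onto the second set resets $x_2$ to
$\lambda$, and multiplies $x_4$ by $(4+\lambda)/(x_3+x_4)\le2$. In all later
sweeps, $x_2\le3\lambda$ therefore forces $\beta\le3$. Hence
$x_4^{(k)}\le\lambda\,3^{-1/\lambda}6^k$, and for $1\le k\le1/(6\lambda)$,
\[
 \KL(x^\star|x^{(k)})\ge\lambda\log\frac\lambda{x_4^{(k)}}-\lambda
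 \ge\log3-\lambda(k\log6+1)\ge\log3-\tfrac12>\tfrac12 .\qedhere
\]
\end{proof}

The first sweep moves the oscillation of $u_1$ from $0$ to at least
$(\log3)/\lambda$, while the fixed point has oscillation $\log4$. For small
$\lambda$ the sweep is thus not non-expansive.

\end{document}
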